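# Pruning Tree Ensembles: Exhaustive Search Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the efficient pruning of decision trees by subtree replacement extends to majority-vote ensembles. A constant number of trees with $s$ inner nodes in total has $O(\beta^s)$ prunings, where $\beta=1.50283\ldots$ is a transcendental constant. We show that trying all of them is optimal: under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a constant number of trees for which $(\beta-\varepsilon)^s\cdot|I|^{O(1)}$ time is impossible, where $|I|$ is the input size. This holds even for deciding whether an error-free ensemble can be pruned at all without creating an error. Already for two trees on two features, $\beta$ is the optimal base with respect to the size of the smaller tree. We also classify approximability. The best ratio is $2$ for two trees and superconstant for three, assuming the Unique Games Conjecture, and no ratio is achievable for four or more unless P = NP.

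## 1. Introduction

Decision trees are usually grown greedily and then pruned to make them smaller and easier to interpret (Breiman et al., 1984). The basic operation, subtree replacement, turns a subtree into a leaf. There are many ways to apply it. A complete binary tree of height $h$ has $N_h$ prunings, where $N_0=1$ and $N_{h+1}=N_h^2+1$. The sequence $1,2,5,26,677,\ldots$ has growth constant
$$\beta:=\lim_{h\to\infty}N_h^{1/2^h}=1.50283\ldots$$
(Aho & Sloane, 1973; Breiman et al., 1984), which is transcendental (Dubickas, 2022). For one tree this growth is harmless, because dynamic programming finds an optimal pruning in polynomial time (Almuallim, 1996).

Much less is known for ensembles. Some work learns small ensembles from scratch (Komusiewicz et al., 2023), discards whole trees (Emine et al., 2025), or prunes the trees jointly by a heuristic (Liu & Mazumder, 2023). Nan et al. (2016) prune jointly in polynomial time, but they count the errors of the individual trees rather than those of the vote. The closest result to ours is due to Harviainen et al. (2025, Theorem 3.4). They prove that optimally pruning the vote is NP-hard for two trees on three features, and they leave the parameterized complexity of pruning ensembles open.

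NP-hardness still allows algorithms that are far better than enumeration. We show that, under SETH, the single-tree algorithm removes the largest tree from the enumeration and no further improvement of the base is possible.

**Problem statement.** We study the following problem.

> **Ensemble Replacement** (EnsRep$_\ge$)
>
> *Instance:* A training data set $(E,\lambda)$, an ensemble of decision trees $T_1,\dots,T_m$, and $k,t\in\mathbb N$.
>
> *Question:* Is there a pruning by subtree replacement that removes at least $k$ inner nodes in total and whose majority vote makes at most $t$ errors?

The variant EnsRep$_=$ asks for exactly $k$ nodes. Our running-time lower bounds carry over to it by trying all larger values of $k$ as well. In the optimization version MinEnsRep, we minimize the *cost*: the number of errors plus $\alpha$ times the number of remaining inner nodes. Here $\alpha\ge0$ is a fraction given in unary. We write $s$ for the total size of the trees, $s_{\max}$ for the size of a largest tree, $n$ for the number of examples, and $d$ for the number of features.

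**Results for exact pruning.** Both decision problems are solvable in $\beta^{s-s_{\max}+m}\cdot|I|^{O(1)}$ time (Theorem 3.2). Under SETH, the base is optimal in two senses.

- For every fixed $m\ge2$, there is no $(\beta-\varepsilon)^{s-s_{\max}}\cdot|I|^{O(1)}$-time algorithm (Theorem 4.2). The reduction also gives NP-hardness for two trees on two features, whereas one feature is tractable (Proposition 3.3).
- For every $\varepsilon>0$ there is a constant $m$ for which there is no $(\beta-\varepsilon)^{s}\cdot|I|^{O(1)}$-time algorithm, even if $t=0$, $k=1$, and the input ensemble makes no errors (Theorem 4.4). This is our main result. Since $s_{\max}\ge s/m$, the dependence of $m$ on $\varepsilon$ is necessary.

The main result faces three obstacles. Almost every node must store $\log_2\beta$ bits, which leaves no room for clause gadgets. An example sees only one leaf of each tree, so it cannot read the state of a gadget. Finally, the vote is monotone. We overcome these by combining several known ideas: grouping variables (Lokshtanov et al., 2011), hashing by sparse parities (Calabro et al., 2008), covering by translates (Lautemann, 1983), and fixing Hamming weights to simulate negation (Cygan et al., 2016).

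**Results for approximate pruning.** The prunings of a tree, together with their predictions, form the solution set of a 2-CNF formula. This yields algorithms for two and three trees (Theorem 3.5), which we complement by hardness results (Corollary 5.2). Table 1 gives an overview. In particular, EnsRep$_\ge$ is paraNP-hard for $m+d+k+t$.

| Trees | Best base for $s-s_{\max}$ (SETH) | Case $k=t=0$ | Ratio for MinEnsRep |
|---|---|---|---|
| $m=2$ | $\beta$ | in P | $2$, optimal under UGC |
| $m=3$ | $\beta$ | in P | $O(\sqrt{\log s})$, no constant under UGC |
| $m\ge4$ | $\beta$ | NP-hard | none unless P = NP |

*Table 1. Results for each fixed number of trees. UGC is the Unique Games Conjecture.*

## 2. Preliminaries

We use the model of Harviainen et al. (2025). Let $[j]=\{1,\dots,j\}$ and $\log=\log_2$. A *training data set* is a multiset $E$ of examples in $\mathbb R^d$ with labels $\lambda\colon E\to\{\mathsf{red},\mathsf{blue}\}$. A *decision tree* is an ordered binary tree whose inner nodes, called *cuts*, each compare one feature with a threshold. Its *size* is its number of cuts.

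Let $E[v]$ be the examples that reach node $v$. The *label* of $v$ is the most frequent label in $E[v]$, with ties going to blue. Input trees are *reasonable*: every leaf receives an example and predicts its label. An ensemble of $m$ trees predicts red if at least
$$r:=\lfloor m/2\rfloor+1$$
trees vote red, and blue otherwise.

*Prunings and colorings.* Replacing a cut turns it into a leaf that predicts the cut's label. A *pruning* of $T$ results from zero or more replacements. Its leaves form a set that meets every root-to-leaf path of $T$ exactly once. A pruning *colors* each leaf $a$ of $T$ with the label of the member of this set on the path to $a$. This color is the vote of the pruned tree on $E[a]$. Thus labels are fixed, while colors depend on the pruning. We identify red with $1$ and blue with $0$.

*Hypotheses.* SETH states that for every $\gamma<1$ there is a $q$ such that $q$-SAT on $\nu$ variables has no $O(2^{\gamma\nu})$-time algorithm. By the sparsification lemma (Impagliazzo et al., 2001; Impagliazzo & Paturi, 2001), it implies the following.

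> $(\ast)$ For every $\gamma<1$ there are $q$ and $\Delta$ such that $q$-SAT has no $2^{\gamma\nu}\nu^{O(1)}$-time algorithm, even if each variable occurs in at most $\Delta$ clauses.

Throughout, we assume $0<\varepsilon<\beta-1$.

## 3. Algorithms for Ensemble Pruning

We first verify that $\beta$ bounds the number $N(T)$ of prunings for trees of every shape.

**Lemma 3.1.** *A tree $T$ with $L$ leaves satisfies $N(T)\le\beta^L$.*

*Proof.* Let $f(x)=x^2+1$ and let $f^j$ be its $j$th iterate. For $x\ge1$, the sequence $f^j(x)^{1/2^j}$ increases and $(f^j(x)+1)^{1/2^j}$ decreases. Hence the former has a limit $\varphi(x)\ge x$. We have $\varphi(1)=\beta$ and $\varphi(f(x))=\varphi(x)^2$.

By Cauchy–Schwarz, $(1+xy)^2\le f(x)f(y)$. Thus $z^2\le xy$ implies $f(z)^2\le f(x)f(y)$ and, by iterating, $\varphi(z)^2\le\varphi(x)\varphi(y)$. Applying this implication to $(1+xy)^2\le f(x)f(y)$ gives
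$$\varphi(1+xy)\le\varphi(x)\varphi(y).$$
A leaf has one pruning, and $N(T)=1+N(T')N(T'')$ if the root has subtrees $T'$ and $T''$. Induction yields $N(T)\le\varphi(N(T))\le\beta^L$. ∎

**Theorem 3.2.** *EnsRep$_=$ and EnsRep$_\ge$ can be solved in $\beta^{s-s_{\max}+m}\cdot|I|^{O(1)}$ time.*

*Proof.* Let $T_m$ be a largest tree. The other trees have $s-s_{\max}+m-1$ leaves, so by Lemma 3.1 we can afford to try all combinations of their prunings.

Fix one combination. For a node $v$ of $T_m$, let $Q[v,j]$ be the least number of ensemble errors on $E[v]$ when exactly $j$ cuts of the subtree of $v$ remain, or $\infty$ if this is impossible. We obtain $Q[v,0]$ by letting $T_m$ vote with the label of $v$. If $v$ has children $u,u'$ and $j\ge1$, then
$$Q[v,j]=\min_{0\le i<j}\bigl(Q[u,i]+Q[u',j-1-i]\bigr).$$
The entries at the root, over all combinations, decide both problems. ∎

With one feature, enumeration is unnecessary.

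**Proposition 3.3.** *If $d=1$, then EnsRep$_=$ and EnsRep$_\ge$ can be solved in $|I|^{O(m)}$ time.*

*Proof.* Every node corresponds to a nonempty interval. A set of nodes of one tree is the leaf set of a pruning if and only if their intervals partition the line.

The thresholds split the line into at most $s+1$ cells, which we process from left to right. A state records, for each tree, the chosen node that covers the current cell. It also records the number of nodes chosen so far. For each state we store the least number of errors so far. When we move to the next cell, each node whose interval ends is exchanged for a node of the same tree whose interval starts there. There are $|I|^{O(m)}$ states and transitions. The final size is the number of chosen nodes minus $m$. ∎

Next, we describe prunings by 2-clauses. This is related to the network formulations of Sherali et al. (2009) and Nan et al. (2016), but we keep the two colors apart so that votes become literals. For every node $v$ we introduce variables $R_v$ and $B_v$. Let $\pi(v)$ be the parent of $v$. If $v$ is the root, then $R_{\pi(v)}$ and $B_{\pi(v)}$ denote false. The *tree clauses* are:

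1. $\neg R_v\vee\neg B_v$;
2. $R_{\pi(v)}\to R_v$ and $B_{\pi(v)}\to B_v$;
3. $B_v\to B_{\pi(v)}$ if $v$ is labeled red, and $R_v\to R_{\pi(v)}$ if $v$ is labeled blue;
4. $R_v\vee B_v$ if $v$ is a leaf.

**Lemma 3.4.** *The satisfying assignments of the tree clauses correspond to the prunings. A cut $v$ remains if and only if $R_v\vee B_v$ is false. A leaf $a$ is colored red if and only if $R_a$ is true, and blue if and only if $B_a$ is true.*

*Proof.* Given a pruning, make $R_v$ true exactly at its red leaves and their descendants, and define $B_v$ analogously. All clauses hold.

Conversely, take a satisfying assignment. By 2 and 4, the nodes that satisfy $R_v\vee B_v$ are closed under taking descendants and include all leaves. So the topmost ones are the leaves of a pruning. By 3, the true variable at a topmost node matches its label. By 1 and 2, all its descendants have the same values. ∎

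**Theorem 3.5.**

*(a) For $m=2$, MinEnsRep has a polynomial-time 2-approximation, and EnsRep$_\ge$ can be solved in $(n+1)^t\cdot|I|^{O(1)}$ time.*

*(b) For $m=3$, MinEnsRep has a randomized polynomial-time $O(\sqrt{\log s})$-approximation, and EnsRep$_\ge$ with $k=t=0$ is in P.*

*Proof.* We make the tree clauses hard. For each cut $v$ we add the soft clause $R_v\vee B_v$ with weight $\alpha$. For an example with leaves $a_1,\dots,a_m$, we add the following soft clauses of weight one.

- If $m=2$, a blue example gets $B_{a_1}\vee B_{a_2}$, and a red example gets the unit clauses $R_{a_1}$ and $R_{a_2}$.
- If $m=3$, a blue example gets $B_{a_i}\vee B_{a_j}$ for all $i<j$, and a red example gets $R_{a_i}\vee R_{a_j}$ for all $i<j$.

A correctly classified example violates none of its clauses, and an error violates between one and $m$. So the violated weight of a pruning lies between its cost and $m$ times its cost.

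(a) Change variables to $R_v$ and $\neg B_v$ in $T_1$, and to $B_v$ and $\neg R_v$ in $T_2$. Every clause becomes an implication $x\to y$ between new variables or constants. View it as an arc from $x$ to $y$, with source true and sink false, and give hard clauses infinite capacity. A minimum source–sink cut minimizes the violated weight and is therefore a 2-approximation.

For EnsRep$_\ge$, guess at most $t$ examples that may be misclassified and drop their clauses. Make the other example clauses hard and set $\alpha=1$. A minimum cut now gives the smallest feasible size.

(b) Min 2CNF Deletion asks for an assignment that violates the fewest clauses of a 2-CNF formula. On $\nu$ variables it has a randomized $O(\sqrt{\log\nu})$-approximation (Agarwal et al., 2005), and we have $\nu=O(s)$. We simulate weights by repetition and make each hard clause heavier than all soft clauses together. If the output violates a hard clause, we return the unpruned ensemble, whose violated weight is smaller.

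For $k=t=0$, we solve 2-SAT on the tree clauses and example clauses. ∎

## 4. Hardness Results for Exact Pruning

In a reduction, the examples must both impose constraints and give every node the intended majority label. We first separate these two tasks.

A *body* is a binary tree whose nodes are labeled red or blue such that every inner node has a child with the same label. Its prunings and colorings are defined as before.

A *scheme* consists of bodies $G_1,\dots,G_m$ and a multiset of $M$ *tests*. A test has a label and one *position* for each $j\in[m]$. This position is a leaf of $G_j$, the *red anchor*, or the *blue anchor*. Anchors always have the color in their name. Under prunings of the bodies, a test *fails* if the majority vote of the colors of its positions differs from its label.

**Lemma 4.1.** *Fix $m\ge2$. From a scheme we can compute in polynomial time a data set with $d=m$, reasonable trees $T_1,\dots,T_m$, and a number $t_0$ as follows. Each $T_j$ consists of $G_j$, with its labels, and a frame of two cuts and two leaves. Moreover:*

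*(a) If a pruning keeps all frames, its number of errors is $t_0$ plus the number of failed tests.*

*(b) Every other pruning makes more than $t_0+M$ errors.*

*(c) If $m\ge3$, or if all inner nodes of the bodies are red, then $t_0=0$.*

*Proof.* **Construction:** *The trees.* The right subtree of the root of $T_j$ is $G_j$. The left child is a cut whose two leaves represent the anchors. Number the leaves of $T_j$ from left to right. Every cut of $T_j$ uses feature $j$, and its threshold is $1/2$ plus the largest number in its left subtree. Thus every tuple of positions is realized by a point of $\mathbb R^m$.

*Target balances.* The *balance* of a node is its number of blue examples minus its number of red examples. In each body, let $L(v)$ count the leaves below $v$. We choose integers $\omega(v)$ with $|\omega(v)|\ge L(v)$ that are positive at blue nodes and negative at red nodes, and such that the value of an inner node is the sum of the values of its children.

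To do so, start with $\omega(\text{root})=\pm L(\text{root})$. Suppose $v$ has children $u,u'$, where $u$ has the label of $v$. Set $\omega(u')=\pm L(u')$ with the required sign, and set $\omega(u)=\omega(v)-\omega(u')$. Then $\omega(u)$ has the required sign and $|\omega(u)|\ge L(u)$. By induction, $|\omega(v)|+L(v)\le2L(\text{root})$ for all $v$.

*The data set.* We add examples in four steps.

1. Add one example for each test, with its label and positions.
2. For each $j$, add $M+1$ red *guards*. They lie at the red anchor in exactly $r$ trees, including $T_j$, and at the blue anchor in the others.
3. For each leaf $a$ of a body, add *padding examples* at $a$ with the label of $a$ until its balance is $(M+1)\omega(a)$. This is possible because its balance was in $[-M,M]$. In the other trees, these examples lie at the anchor of their own label. There is one exception: if $m=2$ and $a$ is a red leaf with a blue ancestor in its body, they lie at the blue anchor. Let $t_0$ count these exceptional examples.
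4. Add red examples that lie at all red anchors until these anchors have negative balance. Then add blue examples that lie at all blue anchors until these anchors and all frame cuts have positive balance.

**Correctness:** We have added polynomially many examples. Every body node $v$ has balance $(M+1)\omega(v)$, the anchors have their intended labels, and the frame cuts are blue. No leaf has balance zero, so no leaf is empty and the trees are reasonable.

A blue anchor has only blue ancestors, so every pruning colors it blue. Hence the $t_0$ exceptional examples are always errors.

Suppose that all frames are kept. Then the examples of Steps 2 and 4 are correct. A blue padding example gets at most one red vote and is correct. A non-exceptional red padding example gets at least $m-1\ge r$ red votes if $m\ge3$, and two red votes if $m=2$. This proves (a).

If a frame cut of $T_j$ is removed, the leaf representing its red anchor is colored blue. Then the $M+1$ guards for $j$ are errors, which proves (b). Part (c) follows from Step 3. ∎

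We use three kinds of tests. Let $X$ be a set of leaves from pairwise different bodies. Each test below has $X$ among its positions, and its unspecified positions are blue anchors.

- The *red clause on $X$* is a red test with $r-1$ red anchors. It fails if and only if no leaf of $X$ is colored red. It exists if $|X|\le\lceil m/2\rceil$.
- The *blue clause on $X$* is a blue test with $r-|X|$ red anchors. It fails if and only if all leaves of $X$ are colored red. It exists if $|X|\le r$.
- The *conjunction on $X$* is a red test at the positions of the blue clause on $X$. It fails if and only if that clause does not.

To *join* bodies whose roots have a common label, we attach them below a balanced binary tree whose inner nodes have that label. Bodies that we do not specify are single leaves.

A *gadget* is a complete binary tree of height $h\ge1$ with a blue root in which every inner node has one red and one blue child. It has $L=2^h$ leaves. Let $S_h\subseteq\{0,1\}^L$ be the set of its colorings.

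A pruning that keeps the root has a lowest cut, whose two children have different labels. Its coloring is therefore not constant, unlike the coloring obtained by replacing the root. By induction on $h$, for either root label, different prunings give different colorings. Hence
$$|S_h|=N_h\qquad\text{and}\qquad \lim_{h\to\infty}\frac{\log|S_h|}{L}=\log\beta.\tag{1}$$

We now show that the base in Theorem 3.2 is optimal for each $m\ge2$.

**Theorem 4.2.** *Fix $m\ge2$. Even if $d=m$ and $k=0$, EnsRep$_\ge$ is NP-hard and, unless SETH fails, has no $(\beta-\varepsilon)^{s-s_{\max}}\cdot|I|^{O(1)}$-time algorithm.*

*Proof.* We reduce from satisfiability of a CNF formula $F$ with $\nu$ variables and no empty clause.

**Outline:** The first body stores an assignment in gadgets. For each clause, the second body selects a gadget state that satisfies it. The tests measure the distance between the selected and the actual state.

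**Construction:** Fix $h$, let $b=\lfloor\log N_h\rfloor$, and choose an injection $\iota\colon\{0,1\}^b\to S_h$. Split the variables into $\lceil\nu/b\rceil$ blocks of size $b$, adding unused variables if needed. Join one gadget per block to obtain $G_1$. Let $x_Z$ be the coloring of the gadget of block $Z$.

An *option* for a clause $C$ is a pair $(Z,\sigma)$, where $\sigma$ is an assignment to block $Z$ that satisfies $C$. Number the options $1,\dots,K_C$. If the $i$th option is $(Z,\sigma)$, let $c_{C,i}(x)$ be the Hamming distance between $x_Z$ and $\iota(\sigma)$. This is an affine function of $x$ with integer coefficients.

The *selector* of $C$ is a path of $K_C-1$ red cuts that ends in a red leaf. The other child of its $i$th lowest cut is a blue leaf, whose color we call $y_{C,i}$. Join all selectors to obtain $G_2$. Every pruning of $G_2$ determines for each $C$ a number $o(C)\in[K_C]$ such that $y_{C,i}=1$ exactly for $i<o(C)$. All combinations of these numbers occur. By telescoping,
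$$\Phi(x,y):=\sum_C\Bigl(c_{C,1}(x)+\sum_{i<K_C}y_{C,i}\bigl(c_{C,i+1}(x)-c_{C,i}(x)\bigr)\Bigr)=\sum_C c_{C,o(C)}(x).$$

Each monomial of $\Phi$ is the product of the colors of a set $X$ of at most two leaves, which lie in different bodies. If its coefficient $\kappa$ is positive, add $\kappa$ blue clauses on $X$. If it is negative, add $|\kappa|$ conjunctions on $X$. This gives polynomially many tests. If $M'$ is the number of conjunctions, then exactly $\Phi(x,y)+M'$ tests fail. Apply Lemma 4.1 and set $t=t_0+M'$ and $k=0$.

**Correctness:** Since $\Phi\ge0$ and $M'\le M$, we have a yes-instance if and only if $\Phi=0$ is attainable.

$(\Rightarrow)$ Given a satisfying assignment, encode its blocks by $\iota$ and select for each clause an option that agrees with it. Then $\Phi=0$.

$(\Leftarrow)$ If $\Phi=0$, every selected option $(Z,\sigma)$ satisfies $x_Z=\iota(\sigma)$. As $\iota$ is injective, the selected options are consistent. They extend to a satisfying assignment.

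**Lower Bound:** The trees other than $T_2$ have total size at most $L\nu/b+O(1)$, and this also bounds $s-s_{\max}$. By (1), we can choose $h$ so that $\gamma:=(L/b)\log(\beta-\varepsilon)<1$. The assumed algorithm would solve $q$-SAT in $2^{\gamma\nu}\nu^{O(1)}$ time for every $q$. ∎

The selectors are far too large to give a tight bound in terms of $s$. To do without them, we need an almost lossless encoding in which each variable can be read from at most one leaf per tree.

**Lemma 4.3.** *Let $S\subseteq\{0,1\}^J$ with $|S|\ge2$, and let $0<\eta<1$. There are positive integers $w$ and $b\ge(1-\eta)w\log|S|$ and a map $H\colon(\{0,1\}^J)^w\to\{0,1\}^b$ such that:*

*(a) $H(S^w)=\{0,1\}^b$;*

*(b) each output bit is a parity of input bits, with at most one bit taken from each of the $w$ arguments.*

*Proof.* Let $w_0$ be sufficiently large and set $b=\lfloor(1-\eta/2)w_0\log|S|\rfloor$.

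*Step 1: Covering a quarter of the cube.* Append $J$ zeros to each argument. For all $i\in[w_0]$ and $j\in[b]$, independently choose $a_{ij}\in[2J]$ uniformly at random. Define
$$H_0(x)_j=\bigoplus_{i\in[w_0]}x_i[a_{ij}].$$

Let $\rho=\lceil J\ln b\rceil$ and suppose that $x,x'\in S^{w_0}$ differ in at least $\rho$ arguments. Let $\delta_i$ be the Hamming distance between $x_i$ and $x'_i$. The bits read from $x_i$ and $x_i'$ differ with probability $\delta_i/(2J)$. Therefore
$$\Pr[H_0(x)_j=H_0(x')_j]=\frac12\Bigl(1+\prod_i\bigl(1-\tfrac{\delta_i}{J}\bigr)\Bigr)\le\frac12\bigl(1+e^{-\rho/J}\bigr)\le\frac12\Bigl(1+\frac1b\Bigr).$$
By independence over $j$, we get $\Pr[H_0(x)=H_0(x')]\le e\cdot2^{-b}$.

For each $x$, at most $(w_0|S|)^\rho=2^{O(\log^2w_0)}$ tuples differ from $x$ in fewer than $\rho$ arguments. For large $w_0$, this is at most $|S|^{\eta w_0/2}\le2^{-b}|S|^{w_0}$.

So two independent uniform elements of $S^{w_0}$ collide with probability at most $(e+1)2^{-b}$, on average over $H_0$. Fix an $H_0$ that meets this bound, and let $A=H_0(S^{w_0})$. The collision probability is at least $1/|A|$, so $|A|\ge2^b/4$.

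*Step 2: Covering the rest.* Suppose a set $A'$ misses a fraction $\mu$ of the cube. For uniform $v$, the set $A'\cup(A'\oplus v)$ misses an expected fraction $\mu^2$, so some $v$ achieves at most $\mu^2$. Starting from $A$, apply this $\tau=\lceil\log(3b)\rceil$ times to obtain $v_1,\dots,v_\tau$. The missed fraction is then at most $(3/4)^{3b}<2^{-b}$, and hence zero.

Choose a coordinate $a^*$ that is not constant on $S$, and define
$$H(x,y_1,\dots,y_\tau)=H_0(x)\oplus\bigoplus_{i\in[\tau]}y_i[a^*]\,v_i.$$
Then (a) and (b) hold with $w=w_0+\tau$. Since $\tau=O(\log w_0)$, the bound on $b$ holds for large $w_0$. ∎

We are now ready for the main result.

**Theorem 4.4.** *Assume SETH. For every $\varepsilon$ there is an $m$ such that EnsRep$_\ge$ on $m$ trees and $m$ features has no $(\beta-\varepsilon)^s\cdot|I|^{O(1)}$-time algorithm. This holds in each of the following cases:*

*(a) $t=0$, $k=1$, and the input ensemble makes no errors;*

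*(b) $t=0$ and $k=0$.*

*Proof.* **Outline:** We spread each block of variables over gadgets in many different trees and decode it with Lemma 4.3. One test can then see all leaves that determine a clause. We also fix how many of these leaves are red, so that a monotone test can forbid a single coloring.

**Choice of Constants:** Choose $\eta\in(0,1)$ such that
$$\gamma:=\frac{\log(\beta-\varepsilon)}{(1-\eta)^3\log\beta}<1,$$
and take $q$ and $\Delta$ from $(\ast)$. By (1), choose $h$ with $\log N_h\ge(1-\eta)L\log\beta$.

A *bundle* consists of $g$ gadgets. We view its coloring as a $g\times L$ matrix. Its $i$th *column* consists of the $i$th leaves of the $g$ gadgets. Among the $N_h^g$ matrices with rows in $S_h$, let $(c_1,\dots,c_L)$ be a most frequent vector of column sums. Let $S$ be the set of these matrices that have these sums. Then $|S|\ge N_h^g/(g+1)^L$, so we can choose $g$ with $\log|S|\ge(1-\eta)g\log N_h$.

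Lemma 4.3 with $J=gL$ now gives $w$, $b$, and $H$ with
$$b\ge(1-\eta)^3\,wgL\log\beta.\tag{2}$$
Set $\chi=q\Delta$, $m_0=\chi wg$, and $m=2m_0+2$. All these objects depend only on $\varepsilon$ and are built into the reduction, which is therefore deterministic.

**Construction:** Let $F$ be a $q$-CNF formula on $\nu$ variables, each of which occurs in at most $\Delta$ clauses. Each variable shares a clause with fewer than $\chi$ others. So we can greedily split the variables into $\chi$ *classes* such that no clause contains two variables of one class. Pad each class with unused variables to a positive multiple of $b$, and split it into *blocks* of size $b$. There are at most $\nu/b+\chi$ blocks.

*The bodies.* Each block receives $w$ bundles. Applying $H$ to their colorings gives an assignment to the block, which we call the *decoded* assignment. For every class and every $(i,j)\in[w]\times[g]$, we form one body. It joins, over all blocks of this class, the $j$th gadget of the $i$th bundle. This gives $m_0$ bodies.

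We add two *control bodies*, each with one cut and one leaf of each label. In the first, the cut is red and the blue leaf is called $p$. In the second, the cut is blue and the red leaf is called $p'$. Replacing these cuts colors $p$ red and $p'$ blue.

*The leaves of a clause.* Let $C$ be a clause of $F$. For each variable $z$ of $C$ and each bundle of its block, select one column as follows. If $H$ reads a leaf of this bundle to compute $z$, select the column of that leaf. By Lemma 4.3(b), there is at most one such leaf. Otherwise, select any column.

Let $U_C$ be the union of the selected columns. The colors of $U_C$ determine the decoded values of the variables of $C$. These variables belong to different classes, so the leaves of $U_C$ lie in pairwise different bodies. A coloring of $U_C$ is *bad* if every selected column has its prescribed sum and the decoded values falsify $C$.

*The tests.* We add three families.

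- *Column tests.* For each bundle and each $i\in[L]$, consider the subsets $X$ of its $i$th column. If $|X|=c_i+1$, add the blue clause on $X\cup\{p\}$. If $|X|=g-c_i+1$, add the red clause on $X\cup\{p'\}$.
- *Formula tests.* For each $C$ and each bad coloring $\sigma$ of $U_C$, add the blue clause on $X_\sigma\cup\{p\}$, where $X_\sigma$ is the set of leaves that $\sigma$ colors red.
- *Control tests.* Let $a$ range over $p$, $p'$, and all gadget leaves. If $a$ is labeled red, add the red clause on $\{a,p\}$. If $a$ is labeled blue, add the blue clause on $\{a,p'\}$.

Each test involves at most $m_0+1=m/2$ leaves from different bodies, so all of them exist. There are $O(\nu)$ tests. We apply Lemma 4.1, which gives $t_0=0$.

**Correctness:** Without pruning, $p$ is blue and $p'$ is red, so all column and formula tests pass. The control tests pass because every leaf is colored with its label. Thus the input ensemble makes no errors. We claim that $F$ is satisfiable if and only if some error-free pruning removes a cut.

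$(\Rightarrow)$ Take a satisfying assignment. By Lemma 4.3(a), we can prune the gadgets so that every bundle has a coloring in $S$ and the decoded assignment is the given one. We also replace both control cuts.

The control tests pass since $p$ is red and $p'$ is blue. The column tests pass since all columns have their prescribed sums. Now let $\sigma$ be a bad coloring of some $U_C$. The actual coloring of $U_C$ differs from $\sigma$ and has equally many red leaves. Hence it colors a leaf of $X_\sigma$ blue, and the test for $\sigma$ passes.

$(\Leftarrow)$ Take an error-free pruning that removes a cut. By Lemma 4.1, it keeps all frames and passes all tests.

*Step 1:* Every cut of a body has leaves of both labels below it. So $p$, $p'$, or some gadget leaf has a color that differs from its label. The control test of this leaf forces $p$ to be red or $p'$ to be blue. The two control tests on $\{p,p'\}$ then force both.

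*Step 2:* Consequently, the column tests imply that the $i$th column of every bundle has at most $c_i$ red leaves and at most $g-c_i$ blue leaves. Its sum is therefore $c_i$.

*Step 3:* Since $H$ is defined on all inputs, the coloring decodes to an assignment. If this assignment falsified a clause $C$, the actual coloring of $U_C$ would be bad by Step 2. Its formula test would fail, since $p$ is red. So $F$ is satisfiable.

This gives the reduction for (a). For (b), we also add the red clause on $\{p\}$. It excludes the unpruned ensemble, and the pruning constructed in $(\Rightarrow)$ passes it.

**Lower Bound:** The size of $T_j$ is one more than the number of leaves of $G_j$. By (2),
$$s\le\Bigl(\frac\nu b+\chi\Bigr)wgL+3m\le\frac{\nu}{(1-\eta)^3\log\beta}+O(1).$$
The assumed algorithm would decide $F$ in $2^{\gamma\nu}\nu^{O(1)}$ time, contradicting $(\ast)$. ∎

By case (b), the same time bound also rules out approximating the minimum number of errors within any factor.

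## 5. Hardness Results for Approximate Pruning

We now complement Theorem 3.5 by reductions that preserve the optimum exactly.

**Theorem 5.1.** *Fix $m\ge2$. In polynomial time we can construct an ensemble of $m$ reasonable trees on $m$ features whose minimum number of errors over all prunings equals:*

*(a) for $m=2$, the vertex cover number of a given graph;*

*(b) for $m=3$, the minimum number of violated clauses of a given 2-CNF formula;*

*(c) for $m\ge4$, the minimum number of violated clauses of a given 3-CNF formula.*

*Proof.* A *switch* is the blue leaf of a red cut whose other child is a red leaf. We form the bodies by joining such cuts, so every coloring of the switches is attainable. All inner nodes are red, so Lemma 4.1 gives $t_0=0$. It remains to determine the minimum number of failed tests.

(a) For each vertex $v$, put a switch $v^1$ into $G_1$ and a switch $v^2$ into $G_2$, and add the conjunction on $\{v^1,v^2\}$. Orient the edges arbitrarily. For each edge $(u,v)$, add the blue clause on $\{u^1,v^2\}$.

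Given a vertex cover $Y$, color exactly the switches of $Y$ blue. Then exactly $|Y|$ tests fail. Conversely, given a pruning, let $Y$ be the set of vertices whose conjunction fails. Every edge with no endpoint in $Y$ has a failed clause. Adding one endpoint of each such edge to $Y$ gives a vertex cover whose size is at most the number of failed tests.

(b), (c) Suppose the formula has $K$ clauses. For each literal $z$ and each $i\in[3]$, put a switch $z^i$ into $G_i$. For each variable $z$ and all $i\ne j$, add $K+1$ copies of both the red and the blue clause on $\{z^i,(\neg z)^j\}$. These pairs form a 6-cycle. So the tests for $z$ all pass if and only if the switches of $z$ have one color and those of $\neg z$ have the other. Reading blue as true, the colorings that pass all these tests correspond to the assignments.

For each clause $z_1\vee\dots\vee z_q$, add the blue clause on $\{z_1^1,\dots,z_q^q\}$. It exists because $q\le r$. A coloring that corresponds to an assignment fails one test per violated clause. Every other coloring fails more than $K$ tests. ∎

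Under UGC, it is NP-hard to approximate Vertex Cover within any constant below $2$ (Khot & Regev, 2008) and Min 2CNF Deletion within any constant (Chawla et al., 2006). We obtain the following.

**Corollary 5.2.** *Let $\alpha=0$ and $d=m$. Under UGC, MinEnsRep is NP-hard to approximate within any constant below $2$ for $m=2$, and within any constant for $m=3$. For $m\ge4$, it is NP-hard, without further assumptions, to decide whether the optimum is zero.*

Two recent preprints (OpenAI, 2026a;b) announce these hardness factors without UGC, for Vertex Cover and for Min-UnCut, a special case of Min 2CNF Deletion. Combined with Theorem 5.1, they remove UGC from the corollary.

## 6. Outlook

We showed that, under SETH, the optimal base for pruning ensembles is the growth constant $\beta$ of the number of prunings. We also showed that polynomial-time approximation deteriorates with each of the second, third, and fourth trees.

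For a fixed $m$, the best base with respect to $s$ is at most $\beta^{1-1/m}$, and its exact value remains open. In Theorem 4.4 the number of features grows as $\varepsilon$ shrinks, so a smaller base might be possible for a fixed number of features. Finally, our hard trees have leaves that contain examples of both classes. It would be interesting to determine the optimal base when every single tree classifies the training data perfectly.
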